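# Local optimization on expanding search graphs with few ties

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dimitriou and Impagliazzo analyzed "Go with the winners" on search graphs that decompose into a tree of expanding components, assuming that all components of equal value have comparable sizes. We drop this assumption and count *ties*, that is, branches of the tree that end at the same value. We keep expansion and the assumption that improvable solutions are not too rare. Suppose that each component that can be improved gets at least a share γ ≤ 1/8 among its siblings, and that at most m branches are tied. We find an optimum in time γ^(−m) times a fixed polynomial, and we show that every local algorithm needs Ω(γ^(−m)) queries in the worst case. "Go with the winners" can take exponential time already when m = 1. We also show that size comparisons between tied branches alone suffice for polynomial time.

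## 1 Introduction

When solutions of low value are discarded, a search graph falls apart into components, and as the threshold rises these components form a tree. A local search algorithm may be able to randomize a particle inside its component. It cannot tell which component that is, or whether a second particle lies in the same one. Its difficulty is to keep some particle on the branch that leads to the optimum.

Aldous and Vazirani [AV94] introduced "Go with the winners" for this purpose. Its running time is polynomial in the height of the tree and in a measure of imbalance. Dimitriou and Impagliazzo [DI96, DI98] carried it over to search graphs. The first condition of [DI96] is that every component holds a polynomial fraction of the solutions of its value. They remark that this seems necessary, and ask whether other local algorithms need such conditions.

Related hypotheses appear in later work. Bounds for sequential Monte Carlo on multimodal targets depend on how far the weights of the modes can change [Sch12, MS24], and tempering mixes slowly when an important isolated mode has tiny weight along the way [WSH09]. Recent backtracking and particle filtering algorithms assume an approximate value function [R+25, G+26].

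We ask how hard local search is when, apart from a bound on siblings, the only thing controlled is *how many branches end at the same value*. We determine the answer up to a polynomial factor when the sibling share γ is at most 1/8. If no two branches are tied, the optimum can be found in polynomial time, even when its branch is exponentially smaller than its competitors. Each further tie multiplies the worst-case cost by 1/γ. The algorithm is told neither the tree nor the sizes of the components.

Our model of a tree is a partially observable Markov chain with rewinding, in the sense of Azarmehr, Behnezhad, Ghafari and Sudan [ABGS26]. They identify the initial state of a known chain, with the number of states in the exponent of the running time. Reaching a target was solved optimally for fully observable chains in [ABG26], whose lower bound for hidden states uses an exponentially large tree. Here the chain is unknown, its states are hidden, and only the number of ties enters the exponent.

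## 2 Searching a hidden tree

Solutions are n-bit strings with values in {0, …, h}, and we wish to maximize the value. The search graph is *layered*: the values of neighbors differ by exactly one. Parallel edges are allowed, and every solution of positive value has a worse neighbor. Value 0 plays the role of the starting level i₀ of [DI96].

A *local algorithm* may draw a uniformly random solution, and may ask for the value and the neighbors of a solution it has seen. It can test solutions for equality, but makes no other use of their names.

We will reduce the search to the following problem. A *γ-tree* is a rooted tree in which each non-leaf has a probability distribution on its children, giving each child probability at least γ. An algorithm starts with a particle at the root. It may copy particles, and it may make a particle *step* to a random child. It learns only whether each particle is at a leaf. The aim is to put a particle on every node.

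"Go with the winners" replaces a particle that dies by a copy of a random survivor. This favors branches that are doing well at the moment, even if they end later. Our strategy has three parts.

- **Coloring.** Each node is colored by a depth at which a particle released there is likely to die. This splits the tree into subtrees with at most m nodes at each depth.
- **Backtracking.** In such a subtree, suppose we know the depths at which the dead ends begin and end. A particle that dies can then return to where its dead end may have begun.
- **Learning.** These depths are learned one level at a time, using the backtracking routine built for the previous level.

The coloring is a form of niching [GR87], and its random threshold comes from the reproducible heavy hitters algorithm of [ILPS22]. The backtracking uses restarts, in the spirit of [LSZ93].

Section 3 lists the assumptions and Section 4 proves the upper bound. Section 5 treats tied branches of comparable sizes, Section 6 gives the lower bound, and Section 7 covers non-layered graphs.

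## 3 Assumptions

As in [DI96], a *tree decomposition* partitions the solutions into *layers*, each of a single value. The layers form a forest whose roots are the layers of value 0. A child's value is one more than its parent's, and every edge joins a layer to its parent. We add an artificial root above the layers of value 0.

Let U(C) be the union of the children of C. The *two-step walk* on U(C) goes to a random worse neighbor and then to a random better neighbor. Its stationary distribution π_C is proportional to the number of worse neighbors. For the root, π_C is uniform on the solutions of value 0.

A solution is *live* if it has a better neighbor. A layer is live if it contains a live solution, and the root is live by convention. A *summit* is a live layer with no live child. We assume that some decomposition satisfies the following.

1. Degrees are at most τ, and at least a fraction 1/τ of all solutions have value 0.
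2. For each live layer C other than the root, the two-step walk on U(C) has spectral gap at least 1/τ.
3. If C is live and is not a summit, the live solutions have π_C-probability at least 1/τ.
4. If D is a live child of C, a sample from π_C, conditioned on being live, lies in D with probability at least γ.
5. At most m summits have the same value.

The algorithm knows n, h, τ, γ and m, but not the decomposition. When degrees are polynomial, the hypotheses of [DI96, Theorem 2] imply Conditions 1–4 with τ and 1/γ polynomial. Condition 4 compares only siblings, so two layers of the same value may differ in size by an exponential factor.

Throughout, "poly" is a polynomial of fixed degree in n, h, τ, m, 1/γ and log(1/δ), where δ is an error probability.

Let T be the tree of live layers, with the transition probabilities of Condition 4. It is a γ-tree of height at most h with at most m leaves at each depth. We assume that the root is not a leaf, since otherwise every solution is optimal.

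**Lemma 1** *A step in T, or a test for being at a leaf, can be simulated with error δ in time poly.*

**Proof:** Represent a particle at C by a live solution in C. Move to a better neighbor and run the two-step walk. The walk is reversible, its eigenvalues are nonnegative, and its stationary probabilities are at least 1/(τ2ⁿ). So O(τ(n + log(τ/ε))) moves bring it within ε of π_C in total variation. At the root, sample π_C by Condition 1.

Repeat until the sample is live, at most O(τ log(1/δ)) times, with ε a small enough multiple of δ divided by this number. If no sample is live, report a leaf. Condition 3 bounds the error. □

Any better neighbor of a particle at a deepest node of T is an optimal solution. So it suffices to put a particle on every node of T.

Each subroutine below errs with probability at most δ, at a cost polynomial in log(1/δ). We cut off an algorithm at 100 times our bound on its expected cost in the absence of errors. We then choose δ so that an error before the cutoff has probability at most 1/100. This keeps log(1/δ) polynomial, so we may argue as if the subroutines were exact.

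## 4 Probabilistic analysis

Our main result is the following.

**Theorem 1** *Suppose that Conditions 1–5 hold with γ ≤ 1/8. There is a local algorithm that, with probability at least 3/4, visits every live layer and finds an optimal solution in time γ^(−m)·poly.*

For polynomial h and τ, this is polynomial time if γ is constant and m = O(log n). It is also polynomial time if 1/γ is polynomial and m is constant.

Call a tree *narrow* if it has at most m nodes at each depth. The tree T itself need not be narrow, but the main lemma concerns trees that are.

**Lemma 2** *Let γ ≤ 1/8. In an unknown narrow γ-tree of height at most h, one can put a particle on every node, with probability at least 1 − δ, in time γ^(−m)·poly.*

We first deduce the theorem, and then prove the lemma in Section 4.2.

### 4.1 Reduction to narrow trees

For a node v of T, let μ_v(a) be the probability that a particle stepping freely from v stops at a leaf of depth a. Choose a single threshold θ uniformly from [1/(4h), 1/(2h)]. The *color* of v is the largest a with μ_v(a) > θ. It exists because some μ_v(a) is at least 1/h.

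**Lemma 3** *At most m nodes of the same depth have the same color. With probability at least 9/10 over θ, the color of any particle's node can be computed with error δ in poly steps.*

**Proof:** Nodes of the same depth have disjoint subtrees, and a node of color a has a leaf of depth a in its subtree. This gives the first claim.

The tree has at most mh leaves, hence at most 2mh² nodes and 2mh³ pairs (v, a). For each pair, Pr[|μ_v(a) − θ| < η] ≤ 8hη. Take η = 1/(160mh⁴). With probability at least 9/10, all the μ_v(a) are at least η away from θ. In that case O(η^(−2) log(h/δ)) free runs from v determine its color. □

**Proof of Theorem 1:** Let σ = (c₁, …, c_t) be a word of colors. Let T_σ consist of the root and the nodes of depth s ≤ t whose path from the root has colors c₁, …, c_s. This tree is narrow by Lemma 3.

To step in T_σ, repeat a step in T until the child has the required color. Report a leaf at depth t, or after O(γ^(−1) log(1/δ)) failures. Conditioning only increases the transition probabilities, so T_σ is a γ-tree.

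Call σ *realized* if T_σ has height t. The realized words are exactly the color sequences of paths from the root of T. Thus there are at most 2mh² of them, and they are closed under taking prefixes.

Start from the empty word. For each realized word found, apply Lemma 2 to its h one-letter extensions, which reveals those that are realized. Every node of T lies in T_σ for some realized σ, so every node is visited. □

### 4.2 Analysis of narrow trees

The *reach* ℓ(v) of a node is the largest depth in its subtree. A node u is a *dead end* if its reach is smaller than that of its parent. Its *span* is the interval [depth(u), ℓ(u)]. Let I_j be the set of spans of the dead ends with reach less than j.

The algorithm works in phases j = 0, 1, …, with the following invariant: at the start of phase j, the tree is known to have height at least j, and I_j is known. Initially I₀ is empty.

**Proof of Lemma 2:** Lemma 8 below shows that phase j visits every node of depth j and decides whether the height exceeds j. If it does, the phase also computes I_{j+1}. There are at most h + 1 phases, each of expected cost γ^(−m)·poly. With the cutoff of Section 3, a run succeeds with probability at least 1/2. Take O(log(1/δ)) runs and keep all their particles. □

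Fix a phase j. A node of depth at most j is *good* if its reach is at least j. For 0 ≤ t ≤ j, define:

- r(t), the number of good nodes of depth t;
- o(t), the number of intervals of I_j that contain t;
- ō(t), the maximum of o(t′) over t ≤ t′ ≤ j.

The function r is nondecreasing and is unknown to the algorithm. The function ō is nonincreasing and is known.

**Lemma 4** *For all t ≤ j, r(t) + ō(t) ≤ m.*

**Proof:** Let each non-leaf choose a child of the same reach. This partitions the tree into downward paths (the long-path decomposition [BF04]). A dead end is never chosen, so it starts its own path, which has a node at every depth of its span. If its reach is less than j, none of these nodes is good. Hence for t ≤ t′ ≤ j we have o(t′) ≤ m − r(t′) ≤ m − r(t). □

We next build the backtracking routine. The usual way to run many unreliable routines in sequence is to make each one reliable first. This would lose a logarithmic factor at each of up to m levels of nesting. We avoid the loss by tracking the ratio of cost to success probability.

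A *routine* takes a particle and either fails or returns a trajectory starting from it. Suppose some nodes are designated *safe*. A routine is *sound* if every trajectory that it returns from a safe node ends at a safe node. It has *price* R if, for some known c > 0:

- it makes at most c steps in expectation from every node;
- it succeeds with probability at least c/R from every safe node.

To run a routine with *budget* q, try it repeatedly from the same particle until it succeeds, but give up before each trial with probability c/(q + c). The expected number of trials is at most q/c, so the expected number of steps is at most q. If one trial succeeds with probability p ≥ c/R, the overall success probability is

$$\frac{qp}{c+qp}\;\ge\;\frac{q}{q+R}.\tag{1}$$

**Lemma 5** *Two sound routines of prices A³ and B³ can be run one after the other as a sound routine of price (A + B)³.*

**Proof:** Give the first routine budget A²B. If it succeeds, run the second from its endpoint with budget AB². The expected number of steps is at most AB(A + B). By soundness and (1), the success probability from a safe node is at least

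$$\frac{B}{A+B}\cdot\frac{A}{A+B}.$$

The ratio of these two bounds is (A + B)³. □

Put β = γ^(−1/3), so that β ≥ 2. Call a node *b-safe* if its reach exceeds b. For 0 ≤ a ≤ b < j, let o_{a,b}(t) count the intervals of I_j that contain t and lie inside (a, b]. Set

$$\varphi(a,b)=\sum_{t=a+1}^{b}\beta^{\,o_{a,b}(t)}.$$

**Lemma 6** *From I_j one can construct routines P(a, b), for 0 ≤ a ≤ b < j, with the following properties. P(a, b) starts at depth a and returns only trajectories that end at a non-leaf of depth b. If a < b, it has price φ(a, b)³ with respect to the b-safe nodes. If a = b, it makes no steps and always succeeds from a b-safe node.*

**Proof:** We use induction on b − a. The routine P(b, b) just checks that the particle is not at a leaf.

Let a < b. List the intervals of I_j inside (a, b] that are maximal under inclusion as [s₁, d₁], …, [s_k, d_k]. Since none contains another, we can order them so that both endpoints increase. Put s_{k+1} = b + 1 and e_i = min(d_i, s_{i+1} − 1). The intervals [s_i, e_i] are disjoint and have the same union as the intervals [s_i, d_i].

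We cross the depths of (a, b] in order, using two kinds of pieces. A step attempted at a leaf counts as a failure.

*Plain steps.* A depth t outside this union is entered by one ordinary step. A child of a b-safe node that is not itself b-safe is a dead end with reach at most b < j. Its span would belong to I_j, lie inside (a, b] and contain t. So there is no such child, and the step is sound with price 1.

*Stages.* Stage i leads from depth s_i − 1 to depth e_i. Write φ_i = φ(s_i, d_i). The stage takes one step and then runs P(s_i, d_i) with budget φ_i, or just once if s_i = d_i. On success it cuts the trajectory at depth e_i.

From a b-safe node, the first step reaches a b-safe child with probability at least γ, and such a child is also d_i-safe. By (1), the stage succeeds with probability at least γ/(1 + φ_i²). Its expected number of steps is at most 1 + φ_i. So it has price

$$\gamma^{-1}(1+\varphi_i)(1+\varphi_i^2)\le\big(\beta(1+\varphi_i)\big)^3 .$$

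To see that the stage is sound, suppose that it starts at a b-safe node and returns a node that is not b-safe. Let u be the first node of the trajectory that is not b-safe. Then u is a dead end with span [s, d], where s_i ≤ s ≤ e_i and d ≤ b. The uncut trajectory passes through u and ends at a non-leaf of depth d_i, so d > d_i.

On the other hand, [s, d] lies in some maximal interval [s_{i′}, d_{i′}]. Since s_{i′} ≤ s < s_{i+1}, we have i′ ≤ i. Therefore d ≤ d_{i′} ≤ d_i, a contradiction.

*The price.* Join the pieces by Lemma 5, and fail at the end if the particle is at a leaf. The cube root of the resulting price is at most the number of plain steps plus

$$\sum_{i}\beta(1+\varphi_i)=\sum_i\ \sum_{t=s_i}^{d_i}\beta^{\,1+o_{s_i,d_i}(t)}.$$

A depth entered by a plain step contributes 1 = β^(o_{a,b}(t)). Now suppose that t lies in exactly κ ≥ 1 of the maximal intervals, and let [s_i, d_i] be one of them. No interval counted by o_{s_i,d_i}(t) is maximal, so o_{s_i,d_i}(t) ≤ o_{a,b}(t) − κ. The total contribution of t is therefore at most

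$$\kappa\,\beta^{1-\kappa}\,\beta^{\,o_{a,b}(t)}\le\beta^{\,o_{a,b}(t)},$$

because β ≥ 2. Summing over t gives φ(a, b). □

All budgets here are at least 1, and calls are nested O(h²) deep. So the expected running time is within a polynomial factor of our bounds on the number of steps.

Lemma 6 gives a test for goodness at depth t. At depth j every node is good, and at depth j − 1 the good nodes are the non-leaves. For t < j − 1, run P(t, j − 1) with budget R = h³γ^(−ō(t)), which is at least its price. This succeeds with probability at least 1/2 from a good node, and never from any other node. Repeat it O(log(1/δ)) times.

A *guided step* from a good node of depth t − 1 repeats an ordinary step until the child is good, for at most O(γ^(−1) log(1/δ)) tries. Its expected cost is γ^(−ō(t))·poly. Each good child is obtained with probability at least γ, and with probability 1 if it is the only one.

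For a good node x, let r_x(t) be the number of good nodes of depth t in its subtree.

**Lemma 7** *Let x be a good node of depth a, and let a ≤ b ≤ j. Let g be a nondecreasing function from [a, b] to {1, …, m}. There is a procedure Spread(x, b, g) that produces γ^(−g(b))·poly particles at good nodes of depth b below x, at expected cost*

$$\mathrm{poly}\cdot\max_{a\le t\le b}\gamma^{-g(t)-\bar o(t)} .$$

*If g(t) ≥ r_x(t) for all t, then with probability at least 1 − δ every such node is occupied.*

**Proof:** Let K = ⌈16h² ln(hm/δ)⌉. Let N_t be K times the least power of two that is at least γ^(−g(t)). Start with N_a copies of the particle at x. To reach depth t, let each particle make N_t/N_{t−1} independent guided steps from its current position. The bounds on size and cost follow.

Fix a good node of depth b below x, and let v_t be its ancestor of depth t. Let ψ_t be the probability that guided steps lead from x to v_t. Each node above v_t on this path that has two or more good children gives a further good node of depth t. Hence ψ_t ≥ γ^(r_x(t)−1), and so N_tψ_t ≥ K.

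Let Z_t be the number of particles at v_t. We claim that

$$Z_t\ge\Big(1-\frac1{2h}\Big)^{t-a}N_t\psi_t .$$

This holds for t = a. If it holds for t − 1, then Z_t is conditionally binomial with mean at least (1 − 1/(2h))^(t−1−a) N_tψ_t ≥ K/2. By the Chernoff bound, the claim then fails for t with probability at most exp(−K/(16h²)) ≤ δ/(hm). Sum over the at most h depths and at most m target nodes. □

It remains to find the dead ends of reach exactly j. We may need many particles to meet such a node, and many steps to confirm that it goes no further. The next proof uses the fact that these two costs cannot both be large.

**Lemma 8** *At expected cost γ^(−m)·poly, one can visit all nodes of depth j, decide whether the height exceeds j, and if so compute I_{j+1}.*

**Proof:** Let x be a good node of depth a, and let 1 ≤ ρ ≤ m − ō(a). Define Test_ρ(x) as follows. Run Spread(x, j, g) with

$$g(t)=m-\rho+1-\bar o(t),$$

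and answer yes if some resulting particle is at a non-leaf. This costs γ^(−(m−ρ))·poly.

If ρ ≤ r(a), the test correctly decides whether ℓ(x) > j. Indeed, each of the other good nodes of depth a has a good descendant at every depth t in [a, j]. So by Lemma 4,

$$r_x(t)\le r(t)-(\rho-1)\le g(t).$$

In particular, Test₁ is always correct. Applied to the root, it visits all nodes of depth j and decides whether the height exceeds j.

Suppose that it does. We must find the depths s in [1, j] for which [s, j] is a span. Such a span is witnessed by a node x of depth s − 1 and a child y with ℓ(y) = j < ℓ(x). Both nodes are good. For each s, and each ρ = 1, …, m − ō(s − 1), do the following.

1. Run Spread(root, s − 1, g) with g(t) = min(ρ, m − ō(t)). From each resulting particle x, make K⌈1/γ⌉ independent guided steps. This gives γ^(−ρ)·poly pairs (x, y).
2. Apply Test_ρ to both members of every pair.
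3. If some pair gets the answers (yes, no), apply Test₁ to both members of the first such pair. If the answers are again (yes, no), record [s, j].

Step 1 costs γ^(−m)·poly, since g(t) + ō(t) ≤ m and ρ + ō(s) ≤ m. Step 2 costs γ^(−ρ)·γ^(−(m−ρ))·poly. Step 3 costs γ^(−m)·poly.

Step 3 records only true spans. Conversely, suppose that a witness exists, and consider ρ = r(s − 1). This value is tried, by Lemma 4. In Step 1 we have g(t) ≥ r(t) for all t ≤ s − 1, so the witness occurs among the pairs. Since ρ ≤ r(s − 1) ≤ r(s), all answers in Step 2 are correct. Thus Step 3 examines a true witness and records [s, j].

Adding the recorded intervals to I_j gives I_{j+1}. □

## 5 Ties of comparable size

Theorem 1 does not contain the result of [DI96], which allows polynomially many ties. However, the coloring shows that sizes need only be compared where there is a tie. Call two live layers of the same value *tied* if their subtrees contain summits of equal value.

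**Theorem 2** *Suppose that Conditions 1–5 hold, and that |C| ≤ p|C′| whenever C and C′ are tied. Then a local algorithm finds an optimal solution with probability at least 3/4, in time polynomial in n, h, τ, m, 1/γ and p.*

**Proof:** Follow the proof of Theorem 1, replacing Lemma 2 by a run of "Go with the winners" inside T_σ. Nodes of the same depth in T_σ have the same color, so they are tied.

Let d⁺(y) and d⁻(y) count the better and worse neighbors of y. For solutions of value 0, put d⁻(y) = 1. Define z(C) as the sum of d⁻(y) over y ∈ U(C). Then π_C(y) = d⁻(y)/z(C), and for C other than the root, z(C) is also the sum of d⁺ over C.

Let D be a live child of C. Its live solutions have π_C-probability at least γ/τ, and each has probability at most τ/|D|. Hence

$$\gamma|D|/\tau^2\le z(D)\le\tau|D|.$$

So tied layers have values of z within a factor p′ = pτ³/γ.

Use N particles. At each depth, a particle at C draws y from π_C. It gets weight d⁺(y)/d⁻(y) if y is live and its layer belongs to T_σ, and weight 0 otherwise. Then N particles are resampled in proportion to the weights, and we stop if all weights vanish. Weights lie in [0, τ]. The expected weight that a particle at C sends to a child D in T_σ is z(D)/z(C), which is at least γ/τ².

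Let N_C be the number of particles at C. We claim that for each depth t there is a number λ_t with

$$e^{-t/h}\le \frac{N_C}{\lambda_t\,z(C)}\le e^{t/h}$$

for all nodes C of T_σ at that depth. This is trivial at the root. If it holds at depth t, then N_C ≥ N/(e²mp′).

Take N to be a large enough polynomial. By Chernoff bounds, the total weight in each child D is within a factor e^(1/(2h)) of N_C z(D)/z(C). Each such child then has at least a share 1/(e²mp′) of the weight. By Chernoff bounds again, resampling introduces at most another factor e^(1/(2h)). This proves the claim for t + 1, so every node of T_σ is visited. □

## 6 Ties can defeat every local algorithm

We now show that the exponential factor in Theorem 1 cannot be improved. The tree is a comb, acting as a combination lock. The argument that a local algorithm finds no cycles is the standard one for random graphs of bounded degree [GR02].

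**Theorem 3** *For every γ ≤ 1/8 and m ≥ 1 there is a family of search graphs satisfying Conditions 1–5, with h = m + 2, τ = O(m) and n = O(m log(1/γ)), with the following property. Any local algorithm that finds an optimum with probability at least 1/2 on each graph of the family makes Ω(γ^(−m)) queries in the worst case.*

**Proof:** Let N = ⌈C₀γ^(−3m)⌉ for a large constant C₀. Put s₀ = N and s_i = ⌈γs_{i−1}⌉. Then γ^m N ≤ s_m ≤ 2γ^m N.

The *spine* is a path of layers S₀, …, S_{m+2}, where S_i has value i and size s_{min(i,m)}. For 1 ≤ i ≤ m, the layer S_{i−1} has a second child, of size s_{i−1} − s_i. This child starts a *tooth*, a path of layers of that same size ending at value m + 1.

Every value up to m + 1 has exactly N solutions, and every layer has at least s_m. Each layer C with children satisfies |U(C)| = |C|. Join C to U(C) by three independent uniformly random perfect matchings M₁, M₂, M₃.

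*The conditions.* The summits are S_{m+1} and the m tooth layers of value m. Conditions 1, 3, 4 and 5 are immediate.

For Condition 2, note that with probability 4/9 the two-step walk applies one of the independent uniform permutations M₂M₁^(−1), M₃M₁^(−1), or one of their inverses. We use Friedman's theorem [Fri08, Theorem 1.1]: for fixed ε > 0, the 4-regular graph given by two uniform permutations of s points has second eigenvalue at most 2√3 + ε with probability 1 − O(1/s). Since 2√3 < 3.5, the walk then has gap at least (4/9)(1/8) = 1/18.

There are O(m²) layers, each of size at least C₀·64^m. So Condition 2 holds with probability at least 9/10. The family consists of the graphs for which it holds.

*The queries.* We may let the algorithm ask for one edge at a time, specifying the matching and the direction. A list of neighbors costs at most six such queries. Suppose the algorithm makes at most Q edge queries and random draws, and never asks for an edge it already knows.

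Consider an ideal experiment. An edge query at a solution in C is answered by an independent uniform element of U(C), or of the parent of C, according to its direction. The answer is "none" if no such edge exists. Every solution returned is presented as new.

In the real graph, reveal the matchings as they are queried. An answer is then uniform among the elements of the same set that the matching has not yet used, and all used elements have been seen. So the two experiments can be coupled to agree until an ideal answer or draw repeats a solution. This has probability at most Q²/s_m.

In the ideal experiment, some random draw has value m + 2 with probability at most Qs_m/N. Condition on the algorithm's coins and on the values of all its draws, none of them m + 2. Consider the run in which every request for a better neighbor at value m + 1 is answered "none". What the algorithm sees in this run is determined, so its queries form a fixed forest with at most Q vertices.

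Because |U(C)| = |C|, moves in either direction preserve the uniform distribution on a level. So each vertex of value m + 1 in this forest lies in S_{m+1} with probability s_m/N. If none does, this run is the actual ideal run, and no optimum is seen.

The probability of success on the random graph is therefore at most

$$\frac{Q^2}{s_m}+\frac{2Qs_m}{N}\le (Q\gamma^m)^2+4Q\gamma^m .$$

For Q ≤ γ^(−m)/20 this is less than 1/4. An algorithm as in the theorem succeeds on the random graph with probability at least 9/20. □

A small change removes the ties without helping "Go with the winners".

**Corollary 1** *For every k there is a search graph satisfying Conditions 1–5 with m = 1, γ = 1/8 and n, h, τ = O(k), on which the algorithms of [DI96], started at value 0 with B particles, succeed with probability at most 2B·8^(−k). The algorithm of Theorem 1 solves it in time polynomial in k.*

**Proof:** Use the construction above with k teeth, but end the i-th tooth at value k + i and the spine at value 2k + 1. The summits now have distinct values, and the other conditions hold as before.

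All solutions of value at most k have three better neighbors. So up to value k the redistribution is uniform, and each particle is uniformly distributed on its level. The probability that any particle reaches S_k is at most 2B·8^(−k). Later stages never move a particle below value k, so they cannot return to the spine. □

## 7 Non-layered search graphs

The proof of Theorem 1 uses the graph only through Lemma 1, so it also applies when the values of neighbors differ arbitrarily. Let the nodes at depth t + 1 be the connected components of the subgraph on solutions of value at least t. Place them under a root containing all solutions. The leaves are the *locally optimal plateaus*: connected sets of equal value all of whose outside neighbors are worse.

**Corollary 2** *Let γ ≤ 1/8. Suppose that:*

- *degrees are at most τ;*
- *on each component, the lazy Metropolis walk for the uniform distribution has gap at least 1/τ;*
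- *the children of each non-leaf together hold at least a fraction 1/τ of its solutions, and each child holds at least a fraction γ of their union;*
- *at most m locally optimal plateaus have the same value.*

*Then an optimum can be found with probability at least 3/4 in time γ^(−m)·poly.*

**Proof:** To step from a component at threshold t, run the walk until it is mixed, and accept the result if its value is at least t + 1. Repeat as in Lemma 1. At the root, draw a random solution. This simulates a γ-tree of height at most h + 1 with at most m leaves at each depth, whose deepest nodes consist of optimal solutions. Apply Section 4. □

## 8 Conclusions and Future Research

Under Conditions 1–5 with γ ≤ 1/8, the worst-case cost of local optimization is γ^(−m), up to a polynomial factor. Sizes of components other than siblings play no role in this bound. When there are many ties, it is enough that the tied branches have comparable sizes.

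For 1/8 < γ ≤ 1/2, Theorem 1 gives only 8^m·poly, and we do not know the correct base. The restriction comes from the exponent 3 in Lemma 5, which leads to the requirement β ≥ 2 in Lemma 6.

Our algorithm passes through the tree many times in order to learn the spans. It would be interesting to know whether a population that only moves forward can achieve a similar bound.

Finally, we have not verified our conditions for a natural optimization problem, and the polynomial in Theorem 1 is large. Both matters would have to be addressed before the method could be used as a heuristic.
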